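# A Short Proof of the Equivalence Behind the Complexity Certification of a Nonnegative Least-Squares Method for Quadratic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Arnström, Bemporad and Axehill showed that a nonnegative least-squares method for strictly convex quadratic programs visits the same working sets, and stops after the same number of iterations, as a standard primal active-set method applied to the dual problem. We give a short, self-contained proof of their theorem, in exact arithmetic and with a common rule for breaking ties. The original proof follows the iterates through a linear fractional transformation. Here they are compared only up to a positive factor, which is never tracked. Two elementary lemmas then suffice, and singular and nonsingular line searches are covered by one argument. The proof also allows the positive constant in the least-squares reformulation to change arbitrarily between iterations.**

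***Index Terms*—Quadratic programming, active-set methods, nonnegative least squares, model predictive control**

## I. Introduction

A linear model predictive controller solves a quadratic program (QP) at every sample, so its use in real time calls for a bound on the work done by the solver. For several active-set methods this work can be determined exactly and offline, by computing the working-set sequence generated by each value of the problem parameter [1], [2], [3].

Bemporad's method [4] turns the QP into a nonnegative least-squares (NNLS) problem and applies the algorithm of Lawson and Hanson [5, Ch. 23]. The parameter then enters the quadratic term, which these certification methods do not allow. Arnström, Bemporad and Axehill [6, Theorem 1] overcame this by proving that the method has the same working sets as a primal active-set method applied to the dual QP, to which [3] applies. Their proof, the only one known to us, relates the iterates $y$ and $\lambda$ of the two methods by $\lambda=y/(\gamma+d^Ty)$. It uses nine lemmas, which show that the denominator stays positive, convert the step lengths, and compare the decisions separately in nonsingular and singular iterations.

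Related equivalences are known. Best [7] proved that several classical QP methods generate the same points. De Loera, Haddock and Rademacher [8, Sec. 1.1] noted that the Lawson–Hanson algorithm is essentially Wolfe's minimum-norm-point method [9]. Disser and Mosis [10, App. C.3] recently made this precise for least-distance problems whose right-hand sides all equal one. These results concern other pairs of algorithms and are not used here.

The contribution of this paper is a simpler proof of [6, Theorem 1]. It rests on two observations. First, the subproblems of both methods, singular or not, are instances of one homogeneous linear system whose solutions form a line. Second, the outcome of a line search is unaffected, up to a positive factor, when its starting point and its target are multiplied by *unrelated* positive factors. It is therefore enough to know that $y$ is some positive multiple of $\lambda$, and the transformation between the iterates can be dropped.

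## II. Problem formulation

The problem of interest is the multi-parametric QP

$$
\underset{x}{\text{minimize}}\ \ \tfrac12x^THx+(f+f_\theta\theta)^Tx\qquad\text{subject to}\ \ Ax\le b+W\theta, \tag{1}
$$

with $x\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$, $H\succ0$ and $\theta\in\Theta_0\subseteq\mathbb R^p$. Write $H=\mathcal L^T\mathcal L$ and define

$$
M\triangleq A\mathcal L^{-1},\qquad v\triangleq\mathcal L^{-T}(f+f_\theta\theta),\qquad d\triangleq b+W\theta+Mv. \tag{2}
$$

Both methods below compute a multiplier $\lambda^*$ and recover $x^*=-\mathcal L^{-1}(M^T\lambda^*+v)$ from it. All arguments are made for a fixed but arbitrary $\theta$.

### A. Notation

We follow the notation of [6]. The working set in iteration $k$ is $\mathcal W_k\subseteq\{1,\dots,m\}$, and its complement is $\bar{\mathcal W}_k$. Brackets $[\cdot]_i$ and $[\cdot]_{\mathcal W_k}$ extract rows, and $M_k\triangleq[M]_{\mathcal W_k}$, $d_k\triangleq[d]_{\mathcal W_k}$. If $\mathcal W_k=\emptyset$, then $M_kM_k^T$ counts as nonsingular. We write

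$$u'\sim u\quad\text{if}\quad u'=au\ \text{ for some scalar } a>0 .$$

Throughout, arithmetic is exact and both methods use the same tolerance $\epsilon\ge0$. Ties in an argmin are broken by a common rule, such as taking the smallest index.

### B. The NNLS method

The method of [4] minimizes $\frac12\|M^Ty\|_2^2+\frac12(\gamma+d^Ty)^2$ over $y\ge0$, where $\gamma>0$. We allow any value $\gamma_k>0$ in iteration $k$. The setting of [6, Theorem 1] is $\gamma_k\equiv\gamma$. Each iteration solves the least-squares problem

$$
\underset{y}{\text{minimize}}\ \ \tfrac12\|M^Ty\|_2^2+\tfrac12(\gamma_k+d^Ty)^2\qquad\text{subject to}\ \ [y]_{\bar{\mathcal W}_k}=0. \tag{3}
$$

If the solution has a negative component, the iterate moves towards it until a component reaches zero. For $u\ge0$ and $z\not\ge0$, this line search is

$$
\mathrm{Seg}(u,z)\triangleq\big(l,\ u+\alpha^l(z-u)\big),\qquad
\alpha^h\triangleq\frac{[u]_h}{[u]_h-[z]_h},\qquad
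l=\underset{h:[z]_h<0}{\operatorname{argmin}}\ \alpha^h. \tag{4}
$$

---
**Algorithm 1** The NNLS method of [4], as formulated in [6]

1. $k\leftarrow1$; $\mathcal W_1\leftarrow\emptyset$; $y_1\leftarrow0$
2. **loop**
3. &emsp; $y_k^*\leftarrow$ solution to (3); $\ \sigma_k\leftarrow\gamma_k+d^Ty_k^*$
4. &emsp; **if** $y_k^*\ge0$ **then**
5. &emsp;&emsp; $w_k\leftarrow MM^Ty_k^*+\sigma_kd$
6. &emsp;&emsp; **if** $w_k\ge-\sigma_k\epsilon$ **then stop**, with output $\lambda^*=y_k^*/\sigma_k$
7. &emsp;&emsp; $i\leftarrow\operatorname{argmin}_{j\in\bar{\mathcal W}_k}[w_k]_j$; $\ \mathcal W_{k+1}\leftarrow\mathcal W_k\cup\{i\}$; $\ y_{k+1}\leftarrow y_k^*$
8. &emsp; **else** $(l,y_{k+1})\leftarrow\mathrm{Seg}(y_k,y_k^*)$; $\ \mathcal W_{k+1}\leftarrow\mathcal W_k\setminus\{l\}$
9. &emsp; $k\leftarrow k+1$
---

*Remark 1:* In [6], problem (1) is assumed to be feasible. Here feasibility is needed only to make the division in Line 6 well defined.

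## III. Two properties of the NNLS algorithm

### A. Subproblem solutions lie on one line

Consider the homogeneous system

$$
M_kM_k^T[z]_{\mathcal W_k}+\tau d_k=0,\qquad[z]_{\bar{\mathcal W}_k}=0 \tag{5}
$$

in the unknowns $(z,\tau)\in\mathbb R^m\times\mathbb R$. The normal equations of (3) say that $(y_k^*,\sigma_k)$ solves (5). The method in Section IV instead computes one of the following vectors:

$$
\lambda_k^*\ \text{ such that }(\lambda_k^*,1)\text{ solves (5)},\qquad\text{if }M_kM_k^T\text{ is nonsingular}, \tag{6}
$$

$$
\tilde\lambda_k\ \text{ such that }(\tilde\lambda_k,0)\text{ solves (5) and }d^T\tilde\lambda_k<0,\qquad\text{if }M_kM_k^T\text{ is singular}. \tag{7}
$$

*Lemma 1:* Let $[M_k\ \ d_k]$ have full row rank.

1) If $M_kM_k^T$ is nonsingular, then $y_k^*=\sigma_k\lambda_k^*$ and $\sigma_k>0$.
2) If $M_kM_k^T$ is singular, then $\sigma_k=0$, the vector $[y_k^*]_{\mathcal W_k}$ spans $\ker M_k^T$, and the solutions to (7) are exactly the positive multiples of $y_k^*$.

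*Proof:* The matrices $M_kM_k^T$ and $M_k$ have the same range, so $[M_kM_k^T\ \ d_k]$ has full row rank. It has one more column than it has rows, so the solutions to (5) form a line.

1) The line is spanned by $(\lambda_k^*,1)$, which gives $y_k^*=\sigma_k\lambda_k^*$. By (6), $-d^T\lambda_k^*=\|M^T\lambda_k^*\|_2^2$. Hence
$$0<\gamma_k=\sigma_k-d^Ty_k^*=\sigma_k\big(1+\|M^T\lambda_k^*\|_2^2\big).$$

2) The solutions with $\tau=0$ correspond to $\ker M_kM_k^T=\ker M_k^T\ne\{0\}$, so they fill the line. Thus $\sigma_k=0$, that is, $d^Ty_k^*=-\gamma_k<0$. In particular $(y_k^*,0)$ spans the line, and $cy_k^*$ satisfies (7) exactly when $c>0$. ∎

### B. Line searches ignore positive factors

Besides the search (4) along a segment, we need the search along a ray. For $u\ge0$ and $z\not\ge0$, let

$$
\mathrm{Ray}(u,z)\triangleq\big(l,\ u+t^lz\big),\qquad
t^h\triangleq-\frac{[u]_h}{[z]_h},\qquad
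l=\underset{h:[z]_h<0}{\operatorname{argmin}}\ t^h. \tag{8}
$$

The point $u+t^lz$ is nonnegative by the choice of $l$.

*Lemma 2:* Let $u\ge0$, $z\not\ge0$, $u'\sim u$ and $z'\sim z$. Then $\mathrm{Seg}(u',z')$ and $\mathrm{Ray}(u,z)$ return the same index, and their points are positive multiples of each other.

*Proof:* Write $u'=au$ and $z'=cz$ with $a,c>0$. Both searches run over the indices $h$ with $[z]_h<0$, and for these

$$
\alpha^h=\frac{at^h}{at^h+c},\qquad u'+\alpha^h(z'-u')=\frac{ac}{at^h+c}\,(u+t^hz). \tag{9}
$$

Since $t\mapsto at/(at+c)$ is strictly increasing for $t\ge0$, the two searches have the same minimizers. The second identity with $h=l$ compares the points. ∎

## IV. Certification through the dual problem

The dual of (1) is

$$
\underset{\lambda\ge0}{\text{minimize}}\ \ \tfrac12\lambda^TMM^T\lambda+d^T\lambda. \tag{10}
$$

Algorithm 2 is the standard primal active-set method for (10).

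---
**Algorithm 2** The active-set method of [3] applied to (10), as formulated in [6]

1. $k\leftarrow1$; $\mathcal W_1\leftarrow\emptyset$; $\lambda_1\leftarrow0$
2. **loop**
3. &emsp; **if** $M_kM_k^T$ is nonsingular **then**
4. &emsp;&emsp; $\lambda_k^*\leftarrow$ solution to (6)
5. &emsp;&emsp; **if** $\lambda_k^*\ge0$ **then**
6. &emsp;&emsp;&emsp; $\mu_k\leftarrow MM^T\lambda_k^*+d$
7. &emsp;&emsp;&emsp; **if** $\mu_k\ge-\epsilon$ **then stop**, with output $\lambda^*=\lambda_k^*$
8. &emsp;&emsp;&emsp; $i\leftarrow\operatorname{argmin}_{j\in\bar{\mathcal W}_k}[\mu_k]_j$; $\ \mathcal W_{k+1}\leftarrow\mathcal W_k\cup\{i\}$; $\ \lambda_{k+1}\leftarrow\lambda_k^*$
9. &emsp;&emsp; **else** $(l,\lambda_{k+1})\leftarrow\mathrm{Seg}(\lambda_k,\lambda_k^*)$; $\ \mathcal W_{k+1}\leftarrow\mathcal W_k\setminus\{l\}$
10. &emsp; **else** $\tilde\lambda_k\leftarrow$ any solution to (7)
11. &emsp;&emsp; **if** $\tilde\lambda_k\ge0$ **then stop** and report that (1) is infeasible
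12. &emsp;&emsp; $(l,\lambda_{k+1})\leftarrow\mathrm{Ray}(\lambda_k,\tilde\lambda_k)$; $\ \mathcal W_{k+1}\leftarrow\mathcal W_k\setminus\{l\}$
13. &emsp; $k\leftarrow k+1$
---

The listing in [6] skips the test in Line 3 after Line 12. Remark 2 shows that this makes no difference.

*Theorem 1:* Let $\theta\in\Theta_0$, let $\gamma_1,\gamma_2,\dots$ be positive, and adopt the conventions of Section II-A. Then Algorithms 1 and 2 generate the same working-set sequence, and one stops in iteration $k$ if and only if the other does. If (1) is feasible, their outputs on stopping are equal.

*Proof:* We show by induction that, until they stop, the algorithms enter iteration $k$ with the same $\mathcal W_k$ and with

$$
y_k\sim\lambda_k\ge0,\qquad[M_k\ \ d_k]\ \text{ of full row rank}. \tag{11}
$$

This is clear for $k=1$. Assume it for $k$, and let $z_k$ be the vector $\lambda_k^*$ or $\tilde\lambda_k$ computed by Algorithm 2. By Lemma 1, $z_k$ exists and $y_k^*\sim z_k$. There are three cases.

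*(i) $z_k\not\ge0$.* Both algorithms perform a line search. By Lemma 2, each returns the index of $\mathrm{Ray}(\lambda_k,z_k)$ and a positive multiple of its point. Hence they remove the same index, and $y_{k+1}\sim\lambda_{k+1}\ge0$. Deleting a row preserves full row rank.

*(ii) $z_k\ge0$ and $M_kM_k^T$ is nonsingular.* Lemma 1 gives $y_k^*=\sigma_k\lambda_k^*$, and hence $w_k=\sigma_k\mu_k$, with $\sigma_k>0$. So either both algorithms stop with output $\lambda_k^*$, or both add the same index $i$ and $y_{k+1}\sim\lambda_{k+1}\ge0$. In the latter event, the vector

$$
\mu_k=[M\ \ d]\begin{bmatrix}M^T\lambda_k^*\\1\end{bmatrix}
$$

vanishes on $\mathcal W_k$ by (6), so the failed stopping test gives $[\mu_k]_i<-\epsilon\le0$. Row $i$ of $[M\ \ d]$ is therefore not a combination of the rows in $\mathcal W_k$, and full row rank is preserved.

*(iii) $z_k\ge0$ and $M_kM_k^T$ is singular.* Algorithm 2 stops. Lemma 1 gives $\sigma_k=0$ and $M^Ty_k^*=0$, so $w_k=0$ and Algorithm 1 stops too. This case cannot occur if (1) is feasible: a feasible $x$ satisfies $M(\mathcal Lx+v)\le d$, which would give $0=z_k^TM(\mathcal Lx+v)\le d^Tz_k<0$. ∎

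Consequently, a partition of $\Theta_0$ by the working-set sequences of Algorithm 2, such as the one computed in [3], gives the exact working-set sequences and iteration counts of Algorithm 1.

*Remark 2:* The index $l$ removed in Line 12 has $[y_k^*]_l<0$. By Lemma 1, every linear dependence among the rows of $M_k$ is a multiple of $[y_k^*]_{\mathcal W_k}$, so every nontrivial one involves row $l$. Hence $M_{k+1}M_{k+1}^T$ is nonsingular, and the test skipped in [6] would always succeed.

*Remark 3:* Several ingredients have earlier sources, although all are proved above.

- The form (5) of the normal equations, the sign of $\sigma_k$, and the proportionality of the subproblem solutions appear in [6, Eq. (11), Lemmas 2 and 8].
- The independence argument in case (ii) is the classical one for the methods in [5] and [9].
- The solvability of (7) is noted in [11, Remark 2], and case (iii) uses the easy direction of Farkas' lemma.
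- Viewing linear fractional maps through rays is standard [12, Sec. 2.3.3].

The simplification comes from the invariant (11). Its first half omits the value of the factor between $y_k$ and $\lambda_k$. This removes the induction showing $\gamma+d^Ty_k>0$ [6, Lemma 5] and the derivation of the two transformed updates [6, Lemma 4, Eq. (28)]. It also lets (9) replace the four comparisons of step lengths and blocking indices [6, Lemmas 6, 7, 9 and 10]. Its second half settles the singular subproblem by a dimension count, with no reference to the preceding iteration.

*Remark 4:* The extension to a varying $\gamma$ is asserted in [6, Sec. II-B], while the proof there keeps $\gamma$ constant. When $\gamma$ varies, the identity $\lambda_k=y_k/(\gamma+d^Ty_k)$ can fail, as the next section shows, whereas (11) still holds.

## V. Numerical example

The following instance can be checked by hand and contains both kinds of removal. Let $H=I$, $f=0$, $\theta=0$, $\epsilon=0$, $\gamma_k=k$ and

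$$
M=A=-\begin{bmatrix}4&0\\1&0\\1/4&1/4\end{bmatrix},\qquad d=b=-\begin{bmatrix}4\\3\\2\end{bmatrix}.
$$

Table I lists both runs. Iteration 3 is a singular removal and iteration 5 a nonsingular one. Both algorithms stop in iteration 6 with $x^*=(4,4)$.

| $k$ | $\mathcal W_k$ | $y_k$ | $\lambda_k$ | $y_k^*$ | $z_k$ | Action |
|---|---|---|---|---|---|---|
| 1 | $\emptyset$ | $0$ | $0$ | $0$ | $0$ | add 1 |
| 2 | $\{1\}$ | $0$ | $0$ | $(\frac14,0,0)$ | $(\frac14,0,0)$ | add 2 |
| 3 | $\{1,2\}$ | $(\frac14,0,0)$ | $(\frac14,0,0)$ | $(-\frac38,\frac32,0)$ | $(-1,4,0)$ | remove 1 |
| 4 | $\{2\}$ | $(0,\frac35,0)$ | $(0,1,0)$ | $(0,\frac65,0)$ | $(0,3,0)$ | add 3 |
| 5 | $\{2,3\}$ | $(0,\frac65,0)$ | $(0,3,0)$ | $(0,-\frac27,\frac{20}7)$ | $(0,-2,20)$ | remove 2 |
| 6 | $\{3\}$ | $(0,0,\frac{30}{13})$ | $(0,0,12)$ | $(0,0,\frac{32}{11})$ | $(0,0,16)$ | stop |

TABLE I: Iterates of Algorithms 1 and 2

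Every row satisfies $y_k\sim\lambda_k$ and $y_k^*\sim z_k$. In contrast, the second component of $y_4/(\gamma+d^Ty_4)$ is $1/2$ for $\gamma=\gamma_3$ and $3/11$ for $\gamma=\gamma_4$, while $[\lambda_4]_2=1$.

## VI. Conclusion

The equivalence found by Arnström, Bemporad and Axehill follows from a dimension count for the subproblems and the insensitivity of line searches to positive factors. In exact arithmetic and with common tie-breaking, the argument covers singular and degenerate iterations, every tolerance $\epsilon\ge0$, and every positive sequence $\gamma_k$.
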